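\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\hard}{\rho^{\mathrm{hard}}}
\newcommand{\soft}{\rho^{\mathrm{soft}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hel}{D_{\mathsf H}^2}
\newcommand{\TV}{D_{\mathsf{TV}}}

\title{The Computational Price of Hard Labels:\\ Regret in Autoregressive Learning under Misspecification}
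\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of a sequence model is its worst-case loss of reward relative to the expert that produced its training data. If the best model in a class has regret $\eta$, a computationally unbounded learner can approach $3\eta$. We ask what polynomial time allows, for binary autoregressive linear models with horizon $H$ and dimension $d$.

We show: \textbf{(1)} From sampled tokens, the optimal regret is $\Theta(\min\{1,H^{1/4}\sqrt\eta\})$. \textbf{(2)} From the expert's token probabilities, it is $\Theta(\min\{1,\sqrt H\,\eta\})$, attained by a simple convex distillation objective. Both lower bounds allow arbitrary output models. They hold for learners that use $O(d^C)$ trajectories with $1\le C<3/2$, under a conjecture on planted constraint satisfaction problems. \textbf{(3)} Under the sparse LPN assumption, no polynomial number of sampled tokens gives \emph{any} finite approximation factor, even when $H=1$. Querying the expert repeatedly restores a constant factor at accuracy $\epsilon$ only with $\epsilon^{-2+o(1)}$ queries per prompt, which is essentially the cost of estimating its probabilities.
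\end{abstract}

\section{Introduction}

A sequence model can be trained on tokens sampled from an expert (\emph{hard labels}), as in pre-training and behavior cloning. It can also be trained on the expert's token probabilities (\emph{soft labels}), as in distillation \cite{hinton}. In both cases the aim is to match the expert on downstream tasks, and the model class is usually too small to contain the expert.

Rohatgi, Block, Huang, Krishnamurthy and Foster \cite{rohatgi} began a computational theory of this misspecified setting. They measure error in squared Hellinger distance and study the \emph{approximation factor} by which a learner exceeds the error of the best model in the class. A constant factor is statistically possible, while next-token prediction has a factor of order $H$. For autoregressive linear models, they rule out a factor of $\exp(\log^{1-c}H)$ in polynomial time under a cryptographic assumption. Jiang, Zhang, Li and Cai \cite{jiang} then gave an efficient learner with factor $O(\sqrt H)$. They showed that this is optimal for proper learners and left unrestricted outputs open.

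\subsection{Our Question: Agnostic Guarantees for Regret}

Hellinger distance serves in these works as a proxy for \emph{regret}, the loss of expected reward on the worst bounded task. Regret equals the total variation distance between sequence laws \cite{foster}, and passing through Hellinger distance costs a square root. If the best model has regret $\eta$, the results above guarantee regret $O(\sqrt{H\eta})$ and $O(H^{1/4}\sqrt\eta)$, respectively. Neither is a finite multiple of $\eta$, even at $H=1$.

Statistically the square root is unnecessary, and the distinction between the two metrics is treated as minor in \cite{rohatgi}. We ask:
\begin{itemize}
\item[\textbf{(a)}] What regret can an efficient learner guarantee, in terms of $\eta$ and $H$?
\item[\textbf{(b)}] Do soft labels or interactive access to the expert change the answer?
\end{itemize}
Whether such access helps computationally is raised as an open problem in \cite{rohatgi}.

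\subsection{Contributions}

The square root turns out to be a computational barrier, and soft labels remove it.

\begin{center}
\begin{tabular}{lll}
\toprule
Learner & Hard labels & Soft labels\\
\midrule
Unbounded time, $O(d)$ trajectories & $\Theta(\eta)$ & $\Theta(\eta)$\\
Polynomial time, $O(d^C)$ trajectories, $1\le C<3/2$ & $\Theta(H^{1/4}\sqrt\eta)$ & $\Theta(\sqrt H\,\eta)$\\
Polynomial time, $O(d^C)$ trajectories, any $C\geq 1$ & at least $\eta^{1-c(C)}$ & $O(\sqrt H\,\eta)$\\
\bottomrule
\end{tabular}
\end{center}
Rates are capped at one, and the lower bound in the last row is for small $\eta$.

\textbf{Soft labels give a finite factor efficiently (Section \ref{sec:soft}).} We minimize the absolute value of a linearized sequence-level log-likelihood ratio. This is a convex problem, and its solution has regret $O(\sqrt H\,\eta)$.

\textbf{Matching lower bounds for arbitrary outputs (Section \ref{sec:tight}).} One construction shows that both rates in the middle row are optimal up to universal constants, for all $H$ and $\eta$. In the same range of sample sizes, it extends the Hellinger lower bound of \cite{jiang} to unrestricted outputs.

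\textbf{More data and more queries do not replace soft labels (Section \ref{sec:poly}).} Every polynomial-time learner from hard labels loses a power of $\eta$, already for logistic regression. For a constant factor at accuracy $\epsilon$, the necessary and sufficient number of labels per prompt has exponent exactly two in $1/\epsilon$.

\section{Problem Setting}\label{sec:setting}

\textbf{Models.} A context $x$ is drawn from an unknown law $\mu$, and an arbitrary expert policy $\pi^\star$ generates tokens $a_1,\dots,a_H\in\{\pm1\}$. We write $\PP^\pi$ for the law of $(x,a_{1:H})$ under a policy $\pi$. We are given features $\phi_h=\phi(x,a_{1:h-1})\in\mathbb R^d$ and a closed convex set $\Theta\subset\mathbb R^d$. The model with parameter $\theta\in\Theta$ is
\[
\pi_\theta(a_h\mid x,a_{1:h-1})=\frac{\exp(a_h\langle\theta,\phi_h\rangle)}{2\cosh\langle\theta,\phi_h\rangle}.
\]
We assume $\|\theta\|_2,\|\phi_h\|_2\le\sqrt d$ and $|\langle\theta,\phi_h\rangle|\le1$. The learner can evaluate $\phi$ and project onto $\Theta$. This is the setting of the computational lower bounds in \cite{rohatgi,jiang}.

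\textbf{Regret.} Taking the supremum over rewards $r(x,a_{1:H})\in[0,1]$, define
\[
\Reg(\pi)=\sup_r\big(\E^{\pi^\star}r-\E^\pi r\big)=\TV(\PP^\pi,\PP^{\pi^\star}),\qquad
\opt=\min_{\theta\in\Theta}\Reg(\pi_\theta).
\]
Squared Hellinger distance satisfies $\TV^2\le\Hel\le2\TV$.

\textbf{Feedback.} With hard labels, the learner receives independent trajectories from $\PP^{\pi^\star}$. With soft labels, it also receives $\pi^\star(a_h\mid x,a_{1:h-1})$ at each step of these trajectories. The latter is the expert density access of \cite{rohatgi}.

\begin{definition}\label{def:rho}
Fix $H\in\mathbb N$, $\eta\in(0,1)$ and $C\ge1$. Consider learners that use $O(d^C)$ trajectories and $\poly(d)$ time, and that output a $\poly(d)$-time sampler for an arbitrary policy $\widehat\pi$. Let $\hard_C(H,\eta)$ be the infimum of all $\rho$ for which some such learner with hard labels has $\Reg(\widehat\pi)\le\rho$ with probability at least $9/10$, on every instance with horizon $H$ and $\opt\le\eta$. Define $\soft_C(H,\eta)$ in the same way for soft labels.
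\end{definition}

The constants and polynomials here may depend arbitrarily on $H,\eta,\rho$, which strengthens the lower bounds. The algorithms attaining the upper bounds are polynomial in all parameters.

\subsection{Baselines}

With unbounded time, the minimum distance estimator \cite{devroye} on a cover of $\Theta$ has regret $3\,\opt+\epsilon$ from $O(d\log(H/\epsilon)/\epsilon^2)$ trajectories with hard labels. It does not need $\mu$, because model probabilities can be averaged over the observed contexts. The best efficient guarantee we know of is the following.

\begin{proposition}[{\cite[Theorem 1]{jiang}}]\label{prop:jiang}
There is a $\poly(d,H,1/\epsilon)$-time learner that uses $O(d\log(2+H)/\epsilon^2)$ trajectories with hard labels and, with probability at least $9/10$, returns $\widehat\theta\in\Theta$ with
\[
\Hel(\PP^{\pi_{\widehat\theta}},\PP^{\pi^\star})\le\epsilon^2+O(\sqrt H)\min_{\theta\in\Theta}\Hel(\PP^{\pi_\theta},\PP^{\pi^\star}).
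\]
Consequently $\Reg(\pi_{\widehat\theta})\le O(H^{1/4}\sqrt{\opt})+\epsilon$.
\end{proposition}

\subsection{Hardness Assumptions}

Let $Q$ be a law on $\{\pm1\}^k$ and let $s\in\{\pm1\}^n$. To draw a \emph{$(Q,s)$-clause} $x=(i,\xi)$, choose distinct indices $i_1,\dots,i_k\in[n]$ uniformly, draw $z\sim Q$, and set $\xi_l=z_ls_{i_l}$. We write $z(x)=(\xi_ls_{i_l})_{l\le k}$. If $Q$ is uniform, the clause does not depend on $s$, and we call it a \emph{uniform clause}. We call $Q$ \emph{pairwise uniform} if every pair of its coordinates is uniform on $\{\pm1\}^2$.

\begin{assumption}[Planted CSP]\label{ass:csp}
Fix $k$, a pairwise uniform $Q$ with full support, and $C<3/2$. For uniformly random $s$, no $\poly(n)$-time algorithm distinguishes $n^C$ independent $(Q,s)$-clauses from uniform clauses with constant advantage.
\end{assumption}

This is the planted model of Feldman, Perkins and Vempala \cite{fpv}, who prove the corresponding lower bound for statistical algorithms. Further evidence comes from sum-of-squares lower bounds for refutation \cite{kmow}; see also \cite{bks}. Full support supplies the noise that defeats Gaussian elimination.

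\begin{assumption}[Sparse LPN \cite{alekhnovich,abw}]\label{ass:lpn}
A $k$-XOR sample consists of a uniform $k$-subset $I\subset[n]$ and a sign $y$ with $\E[y\mid I]=\frac12\prod_{i\in I}s_i$. There is $\alpha\in(0,1/2)$ such that the following holds for every sufficiently large constant $k$. For uniformly random $s$, no $\poly(n)$-time algorithm distinguishes $n^{\alpha k}$ such samples from samples with independent uniform signs with constant advantage.
\end{assumption}

\section{An Efficient Algorithm with Soft Labels}\label{sec:soft}

Soft labels determine the expert's logit $g_h\in[-\infty,\infty]$, defined by $\tanh g_h=\E^{\pi^\star}[a_h\mid x,a_{1:h-1}]$. Let $\kappa\in\{0,\dots,H\}$ be the largest index with $|g_1|,\dots,|g_\kappa|\le2$. The algorithm minimizes over $\Theta$ the empirical mean of
\begin{equation}\label{eq:loss}
\ell(\theta)=\bigg|\sum_{h=1}^{\kappa}\big(\langle\theta,\phi_h\rangle-g_h\big)\big(a_h-\tanh g_h\big)\bigg|.
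\end{equation}
This is least absolute deviations regression, with one data point per trajectory.

\begin{theorem}\label{thm:soft}
Let $\epsilon\in(0,1/2)$. Given $O(H^2d\log(H/\epsilon)/\epsilon^2)$ trajectories with soft labels, projected subgradient descent on \eqref{eq:loss} runs in time $\poly(d,H,1/\epsilon)$. With probability at least $9/10$, it returns $\widehat\theta\in\Theta$ with
\[
\Reg(\pi_{\widehat\theta})\le O(\sqrt H)\cdot\opt+\epsilon.
\]
\end{theorem}

\paragraph{Proof overview.} The sum in \eqref{eq:loss} is the martingale part of the log-likelihood ratio. Where the model is close to the expert, the expected absolute value of this sum measures total variation to first order. Where the model is far from the expert, the log-likelihood ratio can have size $H$, but its martingale part typically has size $O(\sqrt H)$. See Appendix \ref{app:soft}.

\section{Matching Computational Lower Bounds}\label{sec:tight}

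\begin{theorem}\label{thm:tight}
Suppose that Assumption \ref{ass:csp} holds. For every $C\in[1,3/2)$, $H\in\mathbb N$ and $\eta\in(0,1)$,
\[
\hard_C(H,\eta)=\Theta\big(\min\{1,H^{1/4}\sqrt\eta\}\big),\qquad
\soft_C(H,\eta)=\Theta\big(\min\{1,\sqrt H\,\eta\}\big),
\]
with universal constants.
\end{theorem}

\paragraph{Implications.} The optimal regret with soft labels is the square of the optimal regret with hard labels. At constant horizon, the regret $O(\sqrt\eta)$ of next-token prediction is optimal in this range of sample sizes, whatever the architecture of the output. Taking $\eta=\frac12H^{-1/2}$ and using $\TV^2\le\Hel\le2\TV$ also gives the following.

\begin{corollary}
Under Assumption \ref{ass:csp}, the optimal approximation factor in squared Hellinger distance is $\Theta(\sqrt H)$ for the learners of Definition \ref{def:rho} with $1\le C<3/2$. This holds with or without soft labels.
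\end{corollary}

\paragraph{Proof overview.} Contexts are clauses, and the logit of the best model is the average of $z(x)$. On most contexts this logit is $\pm\gamma$. Failing to predict its sign costs regret of order $\gamma\sqrt H$. A trajectory reveals little about the sign, so the conditional mean of the logit given the tokens is only of order $\gamma^2\sqrt H$. Contexts with logit $\pm1$ and total mass $\eta\approx\gamma^2\sqrt H$ can cancel this mean exactly. With a suitable arity, $z(x)$ is then pairwise uniform given the tokens, and Assumption \ref{ass:csp} applies. Soft labels reveal the sign, so cancelling the mean then requires mass $\eta\approx\gamma$. See Appendix \ref{app:tight}.

\section{Hardness with More Data and with Expert Queries}\label{sec:poly}

We now allow any polynomial sample size.

\begin{theorem}\label{thm:power}
Suppose that Assumption \ref{ass:lpn} holds. For every $C\ge1$ there is $c>0$ such that $\hard_C(H,\eta)\ge\eta^{1-c}$ for all $H\ge1$ and all sufficiently small $\eta$.
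\end{theorem}

Thus no polynomial-time learner with hard labels guarantees $\Reg\le f(H)\cdot\opt+\epsilon$, for any function $f$. The hard instances have a known context law, so unlabeled contexts and rollouts do not help.

Next, suppose that $H=1$ and that each sampled context comes with $r$ independent expert labels. This covers interactive protocols such as DAgger \cite{ross}, with up to $r$ queries at each visited state.

\begin{theorem}\label{thm:repeat}
Let $H=1$, and consider the guarantee that $\Reg(\widehat\pi)\le A\cdot\opt+\epsilon$ with probability at least $9/10$, in time $\poly(d,1/\epsilon)$.
\begin{enumerate}
\item[(i)] With $r=O(\epsilon^{-2})$ labels per context, it is achievable for a universal constant $A$.
\item[(ii)] Suppose that Assumption \ref{ass:lpn} holds, and fix $\delta\in(0,2]$. With $r=\lfloor\epsilon^{-2+\delta}\rfloor$ labels per context, it is not achievable for any constant $A$. This holds even when $\Theta$ is the Euclidean unit ball and $\|\phi\|_2\le1$.
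\end{enumerate}
\end{theorem}

\paragraph{Proof overview.} We construct a polynomial $G$ of degree $t$ and a function $b$ whose Fourier coefficients vanish below a much larger degree, with $\|G-b\|_1\le2^{-t}\|G\|_1$. Orthogonality forbids this in $L_2$, which is why the phenomenon is absent in Hellinger distance at $H=1$. Labels with mean $b$ can be simulated from XOR samples, while $G$ is linear in features of moderate dimension. For repeated labels, we perturb the expert so that $r$ labels can be simulated from one. See Appendix \ref{app:poly}.

\section{Conclusion}

Under misspecification, the expert's probabilities have computational value even for a class whose likelihood is easy to maximize. Our lower bounds rest on average-case assumptions, and the regret rates are proved tight only for $C<3/2$. For larger $C$, we locate the exponent of $\eta$ with hard labels only between $1/2$ and $1-c(C)$. Determining this exponent, and the optimal dependence on $H$ for arbitrary outputs in that regime, remains open.

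\appendix

\section{Additional Related Work}

\paragraph{Imitation learning and distillation.} Misspecification has also been studied in forward KL divergence \cite{xu}, in reverse KL divergence \cite{liu}, and for a fixed reward \cite{zhang}. The limits established there are statistical. Ghosh et al.\ \cite{ghosh} separate hard and soft labels for rotation invariant algorithms in well-specified logistic regression. Soft labels obviously help for classes such as noisy parities, where even well-specified learning is believed to be hard. Our separation is caused by misspecification alone.

\paragraph{Hardness of agnostic learning.} Daniely, Linial and Shalev-Shwartz \cite{dls} used random constraint satisfaction to prove sample lower bounds for efficient improper learners. Reductions from noisy parities through polynomial features appear in \cite{daniely,dkmr,rohatgi}. These approximate a single parity, whereas we simulate a signed mixture of many. Hiding a signal by correcting moments on a set of small mass follows \cite{dks}. Duality for functions without low-degree Fourier mass is used in \cite{resilience}. Our comparison of mixtures by moment matching is standard \cite{cailow}, as is the stopping technique in Appendix \ref{app:soft} \cite{burkholder}. A related stopping argument for Hellinger distance appears in \cite{jiang}.

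\section{Proof of Theorem \ref{thm:soft} (Soft Labels)}\label{app:soft}

Expectations are under $\PP^{\pi^\star}$ unless indicated otherwise. Let $\cL(\theta)=\E\,\ell(\theta)$.

\begin{lemma}\label{lem:sandwich}
Every $\theta\in\Theta$ satisfies $\Reg(\pi_\theta)\le55\cL(\theta)+20\,\opt$ and $\cL(\theta)\le80\sqrt H\,\Reg(\pi_\theta)$.
\end{lemma}

\begin{proof}
Let $\cF_h=\sigma(x,a_{1:h})$. The event $\{h\le\kappa\}$ belongs to $\cF_{h-1}$. Put $f_h=\langle\theta,\phi_h\rangle$ and $e_h=(f_h-g_h)\one\{h\le\kappa\}$, so that $|e_h|\le3$. Then
\[
M_h=\sum_{i\le h}e_i(a_i-\tanh g_i)
\]
is a martingale with increments bounded by $6$, and $\cL(\theta)=\E|M_H|$.

Let $Z_h$ be the likelihood ratio of $\pi_\theta$ to $\pi^\star$ on the first $\min\{h,\kappa\}$ tokens. At these steps both tokens have positive probability under the expert, so $Z$ is a martingale with mean one. We have $\log Z_h=M_h-W_h$, where
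\[
W_h=\sum_{i\le\min\{h,\kappa\}}\big(\log\cosh f_i-\log\cosh g_i-e_i\tanh g_i\big).
\]
Since $0\le(\log\cosh)''\le1$, we have $0\le W_h\le\frac12\sum_{i\le h}e_i^2$. Since $\log\cosh$ is $1$-Lipschitz, the increments of $\log Z$ are bounded by $2|e_h|\le6$.

Let $D=\E(1-Z_H)_+=\frac12\E|Z_H-1|$. This is the total variation distance between the two laws of $(x,a_{1:\kappa})$. Data processing, and splitting according to whether $\kappa=H$, give
\begin{equation}\label{eq:D}
D\le\Reg(\pi_\theta)\le D+\PP(\kappa<H).
\end{equation}

\emph{Truncation.} Consider $\one\{\kappa<H\}\,\sgn(g_{\kappa+1})(a_{\kappa+1}-\tanh f_{\kappa+1})$, which takes values in $[-2,2]$. Its mean is zero under $\pi_\theta$. Under $\pi^\star$, its mean is at least $(\tanh2-\tanh1)\PP(\kappa<H)\ge\PP(\kappa<H)/5$. Hence $\PP(\kappa<H)\le20\Reg(\pi_\theta)$. This holds for every $\theta$, so $\PP(\kappa<H)\le20\,\opt$.

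\emph{First inequality.} Let $\tau$ be the first $h$ with $|M_h|>1$, or $H$ if there is none. Then $|M_\tau|\le7$ and $\E|M_\tau|\le\cL(\theta)$. The conditional variance of the $h$th increment is at least $e_h^2/\cosh^22\ge e_h^2/15$. Therefore
\[
\E W_\tau\le\tfrac{15}2\E M_\tau^2\le53\cL(\theta).
\]
If $|M_\tau|\le1$, then $\tau=H$ and $(1-Z_H)_+\le|\log Z_H|\le|M_\tau|+W_\tau$. Thus
\[
D\le\PP(|M_\tau|>1)+\E|M_\tau|+\E W_\tau\le55\cL(\theta).
\]
The first inequality follows from \eqref{eq:D} and the truncation bound.

\emph{Second inequality.} Now let $\tau$ be the first $h$ with $|\log Z_h|>1$, or $H$ if there is none. Since $\log Z_\tau\ge-7$, we have $|\log Z_\tau|\le8|Z_\tau-1|$, and so $\E|\log Z_\tau|\le16D$. It follows that $\PP(\tau<H)\le16D$. As $\E M_\tau=0$, we also get $\E W_\tau\le16D$, and hence $\E|M_\tau|\le32D$. Finally, orthogonality of the increments gives
\[
\E\big[|M_H-M_\tau|\mid\cF_\tau\big]\le3\sqrt H\,\one\{\tau<H\}.
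\]
Thus $\cL(\theta)\le(32+48\sqrt H)D\le80\sqrt H\,\Reg(\pi_\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
The set $\Theta$ lies in the unit ball of the seminorm $\|u\|_*=\sup_\phi|\langle u,\phi\rangle|$. It therefore has a $\zeta$-net of size at most $(3/\zeta)^d$ for $\zeta\le1$. The loss takes values in $[0,6H]$ and is $2H$-Lipschitz in this seminorm. Apply Hoeffding's inequality on a net with $\zeta$ a small multiple of $\epsilon/H$. With probability at least $9/10$, the empirical loss is then within $\epsilon/165$ of $\cL$ throughout $\Theta$.

The loss is convex and $2H\sqrt d$-Lipschitz in Euclidean norm. So $O(H^2d^2/\epsilon^2)$ projected subgradient steps minimize its empirical mean to within $\epsilon/165$. This gives $\cL(\widehat\theta)\le\min_\Theta\cL+\epsilon/55$, and Lemma \ref{lem:sandwich} completes the proof.
\end{proof}

\section{Supporting Results for the Lower Bounds}

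Asymptotics are as $n\to\infty$. In all reductions, the learner and its sampler are stopped at their time bounds. We ignore the exponentially small errors that come from sampling with finite precision.

\begin{lemma}[Learning implies distinguishing]\label{lem:test}
Fix $\psi:\{\pm1\}^H\to[-1,1]$ and $\Delta>0$. There is a $\poly(n,1/\Delta)$-time test that uses a sampler for $\widehat\pi$ and $\lceil\Delta^{-2}\log n\rceil$ fresh trajectories, and has the following properties. Write $u(x)=\E[\psi(a_{1:H})\mid x]$ under the law of these trajectories.
\begin{enumerate}
\item[(i)] If $u\equiv0$, the test accepts with probability $o(1)$, for every $\widehat\pi$.
\item[(ii)] If $\E|u(x)|\ge\Delta$ and $\Reg(\widehat\pi)\le\Delta/16$, it accepts with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each fresh trajectory $(x,a)$, let $\widehat u$ be the average of $\psi$ over $\lceil64/\Delta^2\rceil$ draws from $\widehat\pi(\cdot\mid x)$. Accept if the average of $\psi(a)\sgn(\widehat u)$ exceeds $\Delta/4$. In case (i), its mean is zero. In case (ii), $\E|\widehat u-u|\le2\Reg(\widehat\pi)+\Delta/8\le\Delta/4$. Since $u\,\sgn(\widehat u)\ge|u|-2|u-\widehat u|$, the mean is at least $\Delta/2$. Hoeffding's inequality gives both claims.
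\end{proof}

\paragraph{Random experts.} Twice we define an expert by assigning an independent random value to every context. The resulting data can be coupled with data in which the value is redrawn for each sample. The two agree unless some context is drawn twice.

\section{Proof of Theorem \ref{thm:tight} (Matching Lower Bounds)}\label{app:tight}

The upper bounds are Proposition \ref{prop:jiang} and Theorem \ref{thm:soft}. For the lower bounds, let $j$ be a positive integer to be chosen, and set
\[
L=\lfloor\sqrt H\rfloor,\qquad N=j^2(4L+1),\qquad\gamma=j/N.
\]
Then $N\ge5$, $N\equiv j\pmod2$, and $1/(5j)\le\gamma L\le1/(4j)$.

\subsection{Step 1: The Model Class}

Contexts are clauses of arity $N$. Take $d=n$ and $\Theta=[-1,1]^n$. Let $\tau$ be the first $h$ with $|a_1+\dots+a_h|=L$, or $H$ if there is none, and put $S=a_1+\dots+a_\tau$. Writing $\mathbf e_i$ for the standard basis vectors, define
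\[
\phi_h=\one\{h\le\tau\}\cdot\frac1N\sum_{l\le N}\xi_l\mathbf e_{i_l}.
\]
This depends only on $(x,a_{1:h-1})$. The norm bounds hold because $\|\phi_h\|_1\le1$. Up to time $\tau$, the model $\pi_s$ has logit $\bar z$, the average of the coordinates of $z(x)$. After time $\tau$, its logit is zero.

Let $P_\pm$ be the token law of $\pi_s$ when $\bar z=\pm\gamma$, and let $\bar P=(P_++P_-)/2$. Since $P_\pm(a)=2^{-H}e^{\pm\gamma S}(\cosh\gamma)^{-\tau}$,
\begin{equation}\label{eq:posterior}
P_\pm(a)=\bar P(a)\big(1\pm v(a)\big),\qquad\text{where }v(a)=\tanh(\gamma S)\text{ satisfies }|v(a)|\le\gamma L.
\end{equation}
We use the test function $\psi=S/L$. By symmetry $\E_{P_-}\psi=-\E_{P_+}\psi$. We claim that
\begin{equation}\label{eq:signal}
\E_{P_+}\psi\ge\frac1{20j}.
\end{equation}
Under $P_+$, each step before stopping increases the expected squared partial sum by at most $1+2L\gamma\le2$. Hence $L^2P_+(|S|=L)\le2\E\tau$. Also $P_+(|S|<L)\le P_+(\tau=H)\le\E\tau/L^2$. The two probabilities sum to one, so $\E\tau\ge L^2/3$. Wald's identity now gives $\E\psi\ge L\tanh(\gamma)/3\ge\gamma L/4$, which proves \eqref{eq:signal}.

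\subsection{Step 2: Pairwise Uniform Laws}

Let $w=(N-j^2)/(N^2-j^2)$, and note that $0<w\le1/N$. For $v\in[-1,1]$, let $Q_v$ be the permutation-invariant measure on $\{\pm1\}^N$ with
\[
Q_v(\bar z=\pm\gamma)=\frac{(1-w)(1\pm v)}2,\qquad
Q_v(\bar z=\pm1)=\frac{w\mp(1-w)\gamma v}2.
\]
This is a probability law whenever
\[
|v|\le\frac w{(1-w)\gamma}=\frac{N-j^2}{j(N-1)}.
\]
The right side is at least $4\gamma L$, and it equals one when $j=1$. Under $Q_v$,
\[
\E\bar z=0,\qquad\E\bar z^2=(1-w)\gamma^2+w=1/N.
\]
By permutation invariance, $Q_v$ is therefore pairwise uniform. The mixture $Q'_v=(1-\frac1N)Q_v+\frac1N\mathrm{Unif}$ is pairwise uniform and has full support.

For any finite set $\mathcal V$ of admissible values, Assumption \ref{ass:csp} applies to $Q=\bigotimes_{v\in\mathcal V}Q'_v$. Keeping only block $v$ turns a $(Q,s)$-clause into a $(Q'_v,s)$-clause, and a uniform clause into a uniform clause.

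\subsection{Step 3: Hard Labels}

Take $j=\lceil(2L\eta)^{-1/2}\rceil$, so that $2/N\le\eta$. Let $\mathcal V$ be the range of $v(a)$. For each input clause, draw $a\sim\bar P$, let $x$ be block $v(a)$ of the clause, and output the trajectory $(x,a)$.

If the input clauses are uniform, then $x$ is independent of $a$, and $\E[\psi\mid x]=0$.

If they are planted, the joint law of $(x,a)$ defines a context law and an expert. By \eqref{eq:posterior}, this joint law is a mixture of three components:
\begin{enumerate}
\item With weight $(1-1/N)(1-w)\ge1-2/N$, we have $\bar z=\pm\gamma$ with equal probability, and $a\sim P_\pm$ given $x$.
\item In the second component, $|\bar z|=1$.
\item In the third, $a\sim\bar P$ is independent of $x$.
\end{enumerate}
The first component follows $\pi_s$ exactly, so $\opt\le2/N\le\eta$. Only the first component contributes to the middle expectation below. Hence \eqref{eq:signal} gives
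\[
\E\big|\E[\psi\mid x]\big|\ge\E\big[\psi\,\sgn(\bar z)\one\{|\bar z|=\gamma\}\big]\ge\frac35\cdot\frac1{20j}=:\Delta.
\]
Suppose that a learner has regret at most $\Delta/16$ whenever $\opt\le\eta$. Run it on the simulated data and apply Lemma \ref{lem:test}. This accepts planted inputs with probability at least $9/10-o(1)$, and uniform inputs with probability $o(1)$. It uses $O(n^C)$ clauses, which contradicts Assumption \ref{ass:csp} at any exponent in $(C,3/2)$. Since $2L\ge\sqrt H$,
\[
\hard_C(H,\eta)\ge\frac1{600j}\ge\frac1{1200}\min\{1,H^{1/4}\sqrt\eta\}.
\]

\subsection{Step 4: Soft Labels}

Take $j=1$, $\mathcal V=\{\pm1\}$ and $p=\min\{1,2L\eta\}$. With probability $1-p$, output a dummy context with zero features and uniform tokens. Otherwise draw a uniform sign $y$, let $x$ be block $y$ of an input clause, and draw $a\sim P_y$. In both cases, supply the token probabilities of the law that generated $a$. For uniform input clauses, we again have $\E[\psi\mid x]=0$.

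For planted clauses, define a random expert. For each non-dummy context $x$, draw $Y(x)$ independently from the conditional law of $y$ given $x$, and let the expert use $P_{Y(x)}$. Each such context has probability $O(n^{-5})$, so with probability $1-o(1)$ none occurs twice among $O(n^C)$ samples. The simulated data, including the soft labels, are therefore within $o(1)$ in total variation of data from this expert.

The expert equals $\pi_s$ on every context with $\bar z=\gamma Y(x)$. Among non-dummy contexts, the conditional mass of those with $\bar z\ne\gamma Y(x)$ has mean at most $2/N<1/(2L)$ and variance $o(1)$. Hence $\opt\le p/(2L)\le\eta$ with probability $1-o(1)$. By \eqref{eq:signal}, every such expert has $\E|\E[\psi\mid x]|\ge p/20$. Applying Lemma \ref{lem:test} as in Step 3,
\[
\soft_C(H,\eta)\ge\frac p{320}\ge\frac1{320}\min\{1,\sqrt H\,\eta\}.
\]
This completes the proof of Theorem \ref{thm:tight}. \qed

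\section{Proofs from Section \ref{sec:poly} (More Data and Expert Queries)}\label{app:poly}

Norms of functions on $\{\pm1\}^N$ are taken under the uniform law. We write $z_U=\prod_{l\in U}z_l$ and $\widehat b(U)=\E[b(z)z_U]$.

\subsection{Step 1: A Low-Degree Polynomial Close to a High-Degree Function}

\begin{lemma}\label{lem:gadget}
Let $K,t\in\mathbb N$, $m=100K^2$ and $N=mt$. Partition $[N]$ into blocks $B_1,\dots,B_t$ of size $m$, and let $F(z)=\prod_{q\le t}\sum_{l\in B_q}z_l$. There is a function $b$ with $\widehat b(U)=0$ whenever $|U|<Kt$, and with $\|F-b\|_1\le2^{-t}\|F\|_1$.
\end{lemma}

\begin{proof}
By duality, the smallest possible value of $\|F-b\|_1$ equals the maximum of $\E[Fp]$ over polynomials $p$ of degree less than $Kt$ with $\|p\|_\infty\le1$. Fix such a $p$ and extend it multilinearly. For $\sigma\in\{\pm1\}^t$, let $p_\sigma(v)$ be its value when all coordinates in $B_q$ equal $v\sigma_q$, for each $q$. This is a univariate polynomial of degree less than $Kt$, bounded by one on $[-1,1]$.

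Bernstein's growth inequality states that such a polynomial satisfies
\[
|p_\sigma(v)|\le\big(|v|+\sqrt{1+|v|^2}\big)^{Kt}\le e^{Kt|v|}\qquad\text{for all }v\in\mathbb C.
\]
By Cauchy's estimate on the circle $|v|=1/K$, the coefficient $c_\sigma$ of $v^t$ satisfies $|c_\sigma|\le(eK)^t$. Averaging $\sigma_1\cdots\sigma_tc_\sigma$ over $\sigma$ gives the sum of $\widehat p(U)$ over the $t$-sets $U$ that meet each block once. This sum is $\E[Fp]$, so $\E[Fp]\le(eK)^t$.

A sum $X$ of $m$ independent signs has $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt{m/3}\ge2eK$. Thus $\|F\|_1\ge(2eK)^t$, which proves the lemma.
\end{proof}

\subsection{Step 2: Generating Samples}

\begin{lemma}\label{lem:simulate}
Fix integers $R\ge2$, $t$ and $N$. Let $b:\{\pm1\}^N\to\mathbb R$ satisfy $\widehat b(U)=0$ for $|U|<R^2t$, and $\sum_U|\widehat b(U)|\le2^{-N}$. Suppose we are given $Rt$-XOR samples for a secret $s\in\{\pm1\}^{n+t}$, together with its last $t$ bits. Using $O(n^t)$ samples in expectation, we can generate a uniform clause $x$ of arity $N$ on $[n]$ and a sign $y$ with $\E[y\mid x]=b(z(x))$. If the input signs are uniform, then $y$ is uniform and independent of $x$, whatever bits are supplied.
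\end{lemma}

\begin{proof}
For $0\le v\le t$, wait for a sample whose set contains exactly $v$ of the last $t$ indices. This takes $O(n^t)$ samples in expectation. Remove those indices, and multiply the sign by their known bits. The result is an $(Rt-v)$-XOR sample on $[n]$.

Next let $R^2t\le k\le N$ and $q_k=\lceil k/(Rt)\rceil$. Since $q_k\ge R$, we have $q_k(Rt-t)\le k\le q_kRt$. So $k$ is a sum of $q_k\le N$ integers in $[Rt-t,Rt]$. Draw samples of these sizes, repeating until their sets are disjoint, and multiply their signs. This gives a uniform $k$-set $I$ and a sign $y'$ with conditional mean $2^{-q_k}s_I$.

Choose $U\subseteq[N]$ with probability $2^{q_{|U|}}|\widehat b(U)|$, and generate $(I,y')$ with $k=|U|$. Place $I$ in the positions $U$ in random order, and fill the other positions with distinct random indices outside $I$. Draw $\xi$ uniformly, and output $x=(i,\xi)$ and $y=\sgn(\widehat b(U))\,y'\xi_U$. With the remaining probability, output a uniform clause and an independent uniform sign.

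The clause is uniform and independent of the choice of $U$. Hence $\E[y\mid x]=\sum_U\widehat b(U)z(x)_U=b(z(x))$. If the input signs are uniform, then $y'$ is uniform and independent of $x$, and so is $y$.
\end{proof}

A distinguisher does not know the last $t$ bits. It tries all $2^t$ values, which is a constant number, and accepts if any run accepts.

\subsection{Proof of Theorem \ref{thm:power}}

It suffices to take $H=1$, since we can append uniform tokens with zero features. Choose an integer $R>(2C+4)/\alpha$, and set
\[
K=R^2,\qquad m=100K^2,\qquad t=\Big\lfloor\frac{\log_2(1/\eta)}{3m}\Big\rfloor,\qquad N=mt,\qquad d=n^t.
\]
Then $\eta\le2^{-3N}$. We take $\eta$ small enough that $t\ge1$ and Assumption \ref{ass:lpn} applies with $k=Rt$.

Let $F$ be as in Lemma \ref{lem:gadget}. Set $\gamma=2^t\eta/\|F\|_1$ and $G=\gamma F$. After scaling, that lemma gives a function $b$ with no Fourier mass below degree $R^2t$ and
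\begin{equation}\label{eq:G}
\|G\|_1=2^t\eta,\qquad\|G-b\|_1\le\eta.
\end{equation}
Moreover $\sum_U|\widehat b(U)|\le2^N\|b\|_1\le2^{N+t+1}\eta\le2^{-N}$. So $|b|\le1$, and Lemma \ref{lem:simulate} applies.

Contexts are uniform clauses of arity $N$, and the expert's token has mean $b(z(x))$. Take $\Theta=[-1,1]^d$ and
\[
\phi(x)=\gamma\bigotimes_{q\le t}\Big(\sum_{l\in B_q}\xi_l\mathbf e_{i_l}\Big).
\]
Then $\|\phi\|_1=\gamma m^t\le(2m)^t\eta\le2^{-2N}$, and $\langle s^{\otimes t},\phi(x)\rangle=G(z(x))$, where $s$ is restricted to its first $n$ bits. In particular $\|G^3\|_1\le2^{-4N}\|G\|_1\le\eta$. Using $|v-\tanh v|\le|v|^3$,
\[
\opt\le\tfrac12\|b-\tanh G\|_1\le\eta.
\]
With $\psi(a)=a$, \eqref{eq:G} lets us take $\Delta=2^{t-1}\eta$ in Lemma \ref{lem:test}.

Simulating $O(d^{2C+3})$ examples takes $O(d^{2C+4})=o(n^{\alpha Rt})$ XOR samples in expectation. By Markov's inequality, the sample budget of Assumption \ref{ass:lpn} is exceeded with probability $o(1)$. A learner with regret at most $\Delta/16$ would therefore contradict that assumption, by Lemmas \ref{lem:simulate} and \ref{lem:test}. For small $\eta$, we conclude that
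\[
\hard_C(1,\eta)\ge2^{t-5}\eta\ge2^{-6}\eta^{1-1/(3m)}\ge\eta^{1-1/(6m)}.
\]
This proves the theorem with $c=1/(6m)$. \qed

\subsection{Proof of Theorem \ref{thm:repeat}}

\paragraph{Part (i).} Let $u(x)$ be the expert's mean, and let $\bar a$ be the average of the $r$ labels. Write $[\cdot]$ for clipping to $[-\tanh1,\tanh1]$. Minimize the empirical mean of the convex loss $|\langle\theta,\phi\rangle-\tanh^{-1}[\bar a]|$. Its population value lies between $\cL'(\theta)$ and $3\cL'(\theta)$, where $\cL'(\theta)=\E|\tanh\langle\theta,\phi\rangle-[\bar a]|$. Every model mean lies in the clipping interval, so $\E|[u]-u|\le2\,\opt$. Therefore
\[
|\cL'(\theta)-2\Reg(\pi_\theta)|\le\E|[\bar a]-u|\le r^{-1/2}+2\,\opt.
\]
Uniform convergence and optimization follow as in Appendix \ref{app:soft}. The resulting regret is $O(\opt+r^{-1/2})+\epsilon/2$, which proves (i).

For part (ii), we use the following lemma.

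\begin{lemma}\label{lem:moments}
For every $J\in\mathbb N$ and $\eta>0$, there are $\Lambda\ge1$ and laws $\nu_v$ on $[-\Lambda,\Lambda]$, indexed by $v\in[-1,1]$, with $\E_{u\sim\nu_v}|u-v|\le\eta$. The mean of $\nu_v$ is proportional to $v$, and its moments of orders $2,\dots,J$ do not depend on $v$.
\end{lemma}

\begin{proof}
Let $\lambda=\Lambda^{-3/2}$, and let $\omega_i$ be the $i$th moment of the uniform law on $[-1,1]$. For large $\Lambda$, there is a random variable $X_v\in[-1,1]$ with mean zero and
\[
\E X_v^i=\omega_i-\frac{(1-\lambda)v^i}{\lambda\Lambda^i}\qquad(2\le i\le J).
\]
Indeed, these corrections have size at most $\Lambda^{-1/2}$. The map from a polynomial of degree at most $J$ to its moments of orders $0,\dots,J$ on $[-1,1]$ is invertible. So the corrections are realized by adding a uniformly small polynomial to the uniform density.

Take $\nu_v=(1-\lambda)\delta_v+\lambda\,\mathrm{Law}(\Lambda X_v)$. Its mean is $(1-\lambda)v$, and its $i$th moment is $\lambda\Lambda^i\omega_i$ for $2\le i\le J$. Finally $\E|u-v|\le2\lambda\Lambda\le\eta$ for large $\Lambda$.
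\end{proof}

\paragraph{Part (ii).} Suppose that a learner achieves factor $A$ in time $O((d/\epsilon)^C)$. Use the construction from the proof of Theorem \ref{thm:power}, with a constant $\eta$ so small that $2^t-3\ge16(2A+1)$. Replace the features by $\phi/\sqrt d$, and replace $\Theta$ by the Euclidean unit ball. The parameter $s^{\otimes t}/\sqrt d$ now has logit $G/d$. Set $\epsilon=\eta/d$, so that $r=O(d^{2-\delta})$. Apply Lemma \ref{lem:moments} with an integer $J>(4C+8)/\delta$.

\emph{The instance.} Independently for each context, draw $u(x)\sim\nu_{b(z(x))}$, and let the expert's token have mean $u(x)/d$. This is valid once $d\ge\Lambda$. With probability $1-o(1)$ over the expert, $\E_x|u(x)-b(z(x))|\le2\eta$. By \eqref{eq:G} and $\|G^3\|_1\le\eta$, we then have
\[
\opt\le\frac{2\eta}d,\qquad\E_x\frac{|u(x)|}d\ge\frac{(2^t-3)\eta}d=:\Delta.
\]
So with probability at least $9/10$, the learner has regret at most $(2A+1)\eta/d\le\Delta/16$.

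\emph{The simulation.} Given $(x,y)$ from Lemma \ref{lem:simulate}, draw $u\sim\nu_y$, and output $x$ with $r$ independent labels of mean $u/d$. If the input signs are uniform, each label has conditional mean zero given $x$.

In the planted case, write $v=b(z(x))$. Given $x$, the simulated $u$ has law $\frac{1+v}2\nu_1+\frac{1-v}2\nu_{-1}$, which has the same first $J$ moments as $\nu_v$. For either law of $u$, the density of the $r$ labels with respect to the uniform law is
\[
\sum_{I\subseteq[r]}\E\big[(u/d)^{|I|}\big]a_I.
\]
By Parseval's identity, the squared $L_2$ distance between the two densities is at most
\[
4\sum_{i>J}\binom ri(\Lambda/d)^{2i}=O(d^{-\delta J}).
\]
Their total variation distance is therefore $O(d^{-\delta J/2})=O(d^{-2C-4})$.

The learner and the test of Lemma \ref{lem:test} together use $O(d^{2C+3})$ contexts. These are uniform on a set of size $\Omega(d^m)$, and $m>4C+6$, so a repetition has probability $o(1)$. The whole simulation is thus within $o(1)$ in total variation of data from the random expert. The count of XOR samples is as in the proof of Theorem \ref{thm:power}. Applying Lemma \ref{lem:test} to the first label of each fresh context gives a distinguisher with constant advantage, which contradicts Assumption \ref{ass:lpn}. \qed

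\end{document}
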